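\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gu}{\bar G}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Cumulative Activation in Minor-Free Networks:\\
A Polylogarithmic Bicriteria Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cumulative activation model of Shan, Chen, Li, Sun and Zhang, a user
adopts a product if an independent cascade reaches her with probability at
least her threshold. Seed minimization (SM-CA) asks for the fewest seeds that
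make $\eta$ users adopt. Shan et al.\ gave a bicriteria approximation for the
case in which everyone must adopt, showed that the general case encodes densest
$k$-subgraph, and asked for classes of graphs that escape this hardness.

We show that every class excluding a minor does. For fixed $h$, consider
directed $n$-node networks whose underlying graph has no $K_h$ minor, with
arbitrary edge probabilities and thresholds. For every $\eta$, a randomized
polynomial-time algorithm uses $O(\varepsilon^{-6}\log^{12}n)$ times the optimal
number of seeds and brings $\eta$ users to within an additive $\varepsilon$ of
their thresholds. The same two relaxations let us match the optimum of the
maximization problem (IM-CA).

Neither the slack nor the excluded minor can be dropped. With $\varepsilon=0$,
approximating SM-CA within $n^{1-\gamma}$ is \#P-hard on planar networks, for
every $\gamma>0$. With $\varepsilon<1/4$, and assuming the randomized
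Almost-Exponential Time Hypothesis, no polylogarithmic guarantee exists on any
class in which large clique minors can be constructed efficiently. Our main
tool is a decomposition theorem for seed sets, proved by combining Harris's
inequality with the parity of crossings between independent cascades.
\end{abstract}

\section{Introduction}

A customer seldom buys a product the first time she hears of it. A company
therefore hires a set of seed users and releases many messages through them,
and a customer is convinced once a large enough share of these messages has
reached her. Shan et al.~\cite{shan} formalized this as \emph{cumulative
activation}. Each message spreads from the seed set $S$ by the independent
cascade (IC) model~\cite{kkt}. User $u$ adopts if the probability $P_u(S)$ that
a message reaches her is at least her threshold $\tau_u$. They posed two
problems: make $\eta$ users adopt with the fewest seeds (SM-CA), and make the
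most users adopt with $k$ seeds (IM-CA).

If everyone must adopt, SM-CA is a submodular covering problem, and the greedy
algorithm gives a bicriteria $O(\ln n)$-approximation~\cite{shan}. A real
campaign aims at only a part of the market. It must then decide \emph{which}
users to win, and it should prefer users who can be won by the same seeds.
Shan et al.\ showed that this choice encodes the densest $k$-subgraph problem.
For partial coverage and for IM-CA they gave heuristics, and they closed by
asking for algorithms with guarantees on restricted, more realistic classes of
graphs.

We determine which restrictions on the underlying graph make a polylogarithmic
guarantee possible when the probabilities are arbitrary. The usual approach to
such a question is to seed a separator of the network. This fails already for
planar networks, whose separators may have $\Omega(\sqrt n)$ nodes however
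small the optimum is. It is also unclear why the pattern in which users share
seeds should inherit any structure from the network. A user may depend on many
distant seeds, each reaching her only rarely and along a different route each
time, and routes taken by different messages can cross freely.

Our approach uses other users' seeds in place of a separator. Suppose that
every user has a small seed set of her own that convinces her. We buy the sets
of a few random users. After that, a typical user is rarely reached by another
user's seeds without also being reached by the ones we bought. So within a
single cascade, the routes that still matter rarely meet. Harris's inequality
turns this into a statement about two \emph{independent} cascades: their routes
rarely cross an odd number of times. In a minor-free graph this prevents the
sharing pattern from being an expander, so we can cut the pattern and recurse.
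The resulting decomposition lets us round a linear programming relaxation.

Our contributions are as follows. Here $h$ is fixed, the network is directed,
and its underlying graph has no $K_h$ minor unless stated otherwise.
\begin{itemize}
\item[(a)] We prove a decomposition theorem. Suppose that each user relies on
at most $d$ seeds out of a pool $S$ with $|S|\ge d$. Then there are $O(|S|/d)$
sets, each of size $d\cdot\mathrm{poly}(\log n/\varepsilon)$, such that half of
the users do as well with one of these sets, up to $\varepsilon$, as with their
own seeds (Theorem~\ref{thm:decomp}).
\item[(b)] For SM-CA with any $\eta$, we find in randomized polynomial time
$O(\varepsilon^{-6}\log^{12}n)\cdot\OPT$ seeds that give $\eta$ users
$P_u\ge\tau_u-\varepsilon$ (Theorem~\ref{thm:sm}). For IM-CA we find
$O(\varepsilon^{-6}\log^{12}n)\cdot k$ seeds that do this for as many users as
the best $k$ seeds activate (Theorem~\ref{thm:im}).
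\item[(c)] We show that some threshold slack is needed even on planar networks,
unless \#P-hard problems are easy (Theorem~\ref{thm:slack}). Under the
randomized Almost-Exponential Time Hypothesis, (b) fails on every class with
efficiently constructible clique minors, such as three-dimensional grids or
graphs of maximum degree three (Theorem~\ref{thm:minor}).
\end{itemize}
Under that hypothesis, a minor-closed class therefore admits polylogarithmic
approximations for every fixed slack if and only if it is not the class of all
graphs.

\subsection{Related Work}

Kempe et al.~\cite{kkt} showed that the expected number of nodes reached by one
cascade is submodular. This underlies the standard algorithms for influence
maximization, including the reverse reachable set method of Borgs et
al.~\cite{borgs}, and the bicriteria algorithm of Goyal et al.~\cite{goyal} for
seed minimization. The number of cumulatively active nodes is not submodular.
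The work closest to ours is~\cite{shan}. To our knowledge, no polylogarithmic
guarantee for partial coverage has been published, even for planar networks.
Choosing a prescribed number of sets with a small union is the minimum
$k$-union problem, for which Chlamt\'a\v{c} et al.~\cite{cdm} obtain a
polynomial ratio.

Graph structure has been used for other diffusion problems, mainly through
small separators. Bharathi et al.~\cite{bks} give an approximation scheme for
influence maximization on trees. Nakamura and Nishino~\cite{nn} compute the
spread exactly for bounded pathwidth, and Po\v{z}ar~\cite{pozar} implements the
greedy algorithm exactly for bounded treewidth. For target set selection, a
deterministic threshold model, Ehard and Rautenbach~\cite{er} obtain an
$O(\sqrt n)$-approximation on planar graphs.

Several ideas in our proof come from elsewhere. Deriving a sparse cut from a
bound on crossings, by routing a complete graph along a multicommodity flow, is
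the method of Kolman and Matou\v{s}ek~\cite{km}. Related arguments treat string
graphs~\cite{matousek} and excluded minors~\cite{blr,lee}. These works count
intersections in a fixed drawing or a fixed family of sets. We control
intersections only within one cascade, while the flow is assembled from many
cascades, each conditioned on a possibly rare event.
Lemmas~\ref{lem:rect} and~\ref{lem:clash} bridge this gap.
Lemma~\ref{lem:harris} is an easy conditional correlation inequality of the
kind studied by van den Berg, H\"aggstr\"om and Kahn~\cite{bhk}. The symmetry
argument for a random sample in Lemma~\ref{lem:cut} is familiar from Clarkson's
algorithm; see~\cite{gw}. Our linear program uses the standard relaxation of
coverage functions~\cite{as}.

\emph{Paper organization.} Section~\ref{sec:model} defines the model and the
problems. Section~\ref{sec:hard} contains the hardness results.
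Section~\ref{sec:decomp} proves the decomposition theorem, and
Section~\ref{sec:alg} derives the algorithms for SM-CA and IM-CA.
Section~\ref{sec:concl} lists open questions.

\section{Model and Problem Definitions}\label{sec:model}

A \emph{network} is a directed graph $G=(V,E)$ with $n=|V|\ge2$ and a rational
probability $p_e\in[0,1]$ on each edge. Its \emph{underlying graph} $\Gu$ is
obtained by ignoring directions. We use the live-edge form of the IC
model~\cite{kkt}. A \emph{cascade} $\omega$ declares each edge $e$ live
independently with probability $p_e$. We write $x\to u$ if $x=u$ or a directed
path of live edges leads from $x$ to $u$. We write $S\to u$ if $x\to u$ for
some $x\in S$. Then $P_u(S)=\Pr[S\to u]$.

Each node $u$ of a target set $U\subseteq V$ has a rational threshold
$\tau_u\in(0,1]$. For $\varepsilon\ge0$ let
\[
\rho_U^{\varepsilon}(S)=|\{u\in U: P_u(S)\ge\tau_u-\varepsilon\}|.
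\]
The number of \emph{cumulatively active} nodes is $\rho_U(S)=\rho_U^0(S)$.

\begin{definition}[SM-CA]
Given a network, $U$, the thresholds and an integer $1\le\eta\le|U|$, let $\OPT$
be the least size of a set $S\subseteq V$ with $\rho_U(S)\ge\eta$. An
\emph{$(\alpha,\varepsilon)$-approximation} is a set $S$ with
$|S|\le\alpha\cdot\OPT$ and $\rho_U^\varepsilon(S)\ge\eta$.
\end{definition}

\begin{definition}[IM-CA]
Given a network, $U$, the thresholds and a budget $1\le k\le n$, an
\emph{$(\alpha,\varepsilon)$-approximation} is a set $S$ with $|S|\le\alpha k$
and $\rho_U^\varepsilon(S)\ge\max_{|S^*|=k}\rho_U(S^*)$.
\end{definition}

In both definitions the benchmark uses the exact thresholds. Since a seed
activates itself, $\OPT\le\eta$.

An undirected graph has a \emph{$K_h$ minor} if it contains $h$ disjoint
connected node sets, called branch sets, every two of which are joined by an
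edge. A network is \emph{$K_h$-minor-free} if $\Gu$ has no such minor. For
example, planar networks are $K_5$-minor-free. The notations $O_h$ and
$\Omega_h$ hide factors that depend only on $h$.

\section{Hardness Results}\label{sec:hard}

We first explain why our algorithms need both a threshold slack and an excluded
minor.

\begin{theorem}\label{thm:slack}
For every fixed $\gamma\in(0,1)$, finding an $(n^{1-\gamma},0)$-approximation for
SM-CA on planar networks is \#P-hard under Turing reductions.
\end{theorem}

\begin{proof}
Provan~\cite{provan} showed that computing $r=\Pr[s\to t]$ in a planar directed
network $F$ is \#P-hard. The number $r$ is an integer divided by the product of
the denominators of the edge probabilities. By binary search, it suffices to
decide whether $r\ge\tau$ for a given $\tau\in(0,1]$.

Take $m=\lceil|V(F)|^{1/\gamma}\rceil+1$ copies of $F$ and identify their
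copies of $s$. The resulting network is planar, and $n^{1-\gamma}<m$. Let $U$
consist of the $m$ copies of $t$, each with threshold $\tau$, and let $\eta=m$.
If $r\ge\tau$, the seed $s$ is enough, so an approximation has fewer than $m$
seeds. If $r<\tau$, each copy must contain a seed other than $s$, because a
path from outside the copy enters through $s$. Then every feasible set has at
least $m$ seeds.
\end{proof}

A class $\mathcal C$ of undirected graphs has \emph{constructible clique minors}
if, given $t$, one can compute in time $\mathrm{poly}(t)$ a graph in $\mathcal C$
together with the branch sets of a $K_t$ minor. Graphs of maximum degree three
and $t\times t\times2$ grids are examples.

The randomized Almost-Exponential Time Hypothesis (Almost-ETH) states that for
every $\gamma>0$, no bounded-error algorithm solves 3SAT on $N$ variables in time
$O(2^{N^{1-\gamma}})$. Manurangsi~\cite[Theorem~1]{manurangsi} gives a
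deterministic reduction with the following consequence. Under this hypothesis,
for every $\gamma\in(0,1)$, no randomized polynomial-time algorithm
distinguishes $N$-vertex graphs with a $k$-clique from those in which every $k$
vertices span at most $2^{-(\log N)^{1-\gamma}}\binom k2$ edges. The next proof
places the densest $k$-subgraph reduction of~\cite{shan} inside a clique minor.

\begin{theorem}\label{thm:minor}
Let $\mathcal C$ have constructible clique minors, and fix
$0\le\varepsilon<1/4$ and $\gamma\in(0,1)$. Under randomized Almost-ETH, no
randomized polynomial-time algorithm finds a
$(2^{(\log n)^{1-\gamma}},\varepsilon)$-approximation for SM-CA, or for IM-CA, on
networks with $\Gu\in\mathcal C$.
\end{theorem}

\begin{proof}
Let $F$ be a graph with $N$ vertices and at least $\binom k2$ edges, where
$k\ge2$. Construct a graph in $\mathcal C$ with a clique minor that has a branch
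set $D_v$ for each vertex $v$ of $F$ and a branch set $D_e$ for each edge $e$ of
$F$. Direct each edge of this graph both ways. Edges inside a branch set get
probability $1$. For each incidence $v\in e$, one edge from $D_v$ to $D_e$ gets
probability $1/2$. All other edges get probability $0$. The target set has one
node from each $D_e$, with threshold $3/4$. Set $\eta=\binom k2$ for SM-CA, and
use the budget $k$ for IM-CA.

Write $\alpha=2^{(\log n)^{1-\gamma}}$. If $F$ has a $k$-clique, then $k$ seeds
activate $\binom k2$ targets. So an $(\alpha,\varepsilon)$-approximation $S$
satisfies $|S|\le\alpha k$ and $\rho_U^\varepsilon(S)\ge\binom k2$. Both
conditions are easy to check in this network.

Conversely, let $S$ satisfy these two conditions. The target in $D_e$, where
$e=vw$, is reached with probability above $1/2$ only if $S$ meets $D_e$ or meets
both $D_v$ and $D_w$. Hence some $m$ vertices of $F$, with $k\le m\le2\alpha k$,
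span at least $\binom k2$ edges. A random $k$-subset of them keeps each edge with
probability $\frac{k(k-1)}{m(m-1)}\ge\frac1{8\alpha^2}$. Since
$n=\mathrm{poly}(N)$, we have $8\alpha^2<2^{(\log N)^{1-\gamma/2}}$ for large $N$.
Thus the algorithm would distinguish Manurangsi's two cases with parameter
$\gamma/2$.
\end{proof}

\section{Decomposing Seed Sets}\label{sec:decomp}

In this section the network is $K_h$-minor-free. We are given a nonempty set
$T\subseteq V$ of \emph{users}, a pool $S\subseteq V$ of seeds, and a set
$S_u\subseteq S$ for each $u\in T$. We would like to split the pool in two so
that each user depends almost entirely on one part. This cannot be done without
additional seeds, even in a tree.

\begin{example}
Let each seed have an edge of probability $1/2$ to a hub, and let the hub have
an edge of probability $1$ to each user. Let the sets $S_u$ be the edges of an
expander on $S$. Every balanced split of $S$ cuts a constant fraction of these
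pairs, and each user concerned drops from $3/4$ to $1/2$. On the other hand, any
single set $S_{u'}$ gives every user probability $3/4$.
\end{example}

We will show that this is the only obstacle. If users gain little from one
another's seeds, then a good split exists.

\subsection{Cross-talk and Independent Cascades}\label{sec:cross}

Fix a set $A\subseteq V$ of seeds that have already been bought. Its
\emph{cross-talk} is
\[
\delta(A)=\Pr[\,S_{u'}\to u\text{ and }A\not\to u\,],
\]
where $u,u'$ are uniform in $T$ and $u,u',\omega$ are independent. In
Sections~\ref{sec:cross} and~\ref{sec:top}, $\delta\in(0,1]$ is any upper bound
on $\delta(A)$.

Fix a linear order on $V$. Suppose that $A\not\to u$ and $S_u\to u$ in $\omega$.
We define three objects.
\begin{itemize}
\item The \emph{leader} $s(u,\omega)$ is the first node of $S_u$ that reaches $u$.
\item The \emph{link} $g(u,\omega)$ is a live directed path from the leader to
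$u$, chosen by a fixed rule. It may consist of a single node.
\item The \emph{region} is $C(u,\omega)=\{x: S_u\to x\text{ and }x\to u\}$.
\end{itemize}
In all other cases there is no leader and no link, and the region is empty. A
\emph{random link} is $g(u,\omega)$ for a uniform $u\in T$ and an independent
cascade $\omega$. Any event concerning a random link includes the requirement
that the link exists.

A nonempty region is connected in $\Gu$, since a live path from one of its nodes
to $u$ stays inside it. If $C(u,\omega)$ and $C(u',\omega)$ share a node, then
$S_{u'}\to u$ and $A\not\to u$. Therefore
\begin{equation}\label{eq:meet}
\Pr[\,C(u,\omega)\cap C(u',\omega)\ne\emptyset\,]\le\delta.
\end{equation}

A \emph{frame} is a graph $H$ on a set $X\subseteq V$ with two properties: $H$
contains every edge of $\Gu$ inside $X$, and the neighborhood of each component
of $\Gu-X$ is a clique of $H$. The \emph{trace} of a walk in $\Gu$ is the
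sequence of its visits to $X$. Consecutive nodes of a trace are equal or
adjacent in $H$. In particular, a connected set of $\Gu$ meets $X$ in a set that
is empty or connected in $H$. Two node sets, or two paths, \emph{touch} if they
contain nodes of $X$ that are equal or adjacent in $H$.

For the rest of this subsection, fix a frame $H$ with no $K_{h'}$ minor, where
$h'$ depends only on $h$.

\begin{lemma}\label{lem:touch}
For independent uniform $u,u'\in T$ and one cascade $\omega$, the regions
$C(u,\omega)$ and $C(u',\omega)$ touch with probability $O_h(\sqrt\delta)$.
\end{lemma}

\begin{proof}
Call this probability $\theta$. By Mader's theorem~\cite{mader}, there is
$c=c(h')$ such that a simple graph with $j$ nodes and no $K_{h'}$ minor has at
most $cj$ edges. Draw $j=\lceil\delta^{-1/2}\rceil+1$ independent users and take
their regions in the same cascade. From each intersecting pair, delete one
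region. Each deletion removes fewer than $j$ touching pairs, and
by~\eqref{eq:meet} the expected number of deletions is at most
$\binom j2\delta$.

The remaining regions are disjoint. Those that meet $X$, with the touching
pairs as edges, form a minor of $H$. So at most $cj$ touching pairs remain. Hence
$\binom j2\theta\le cj+j\binom j2\delta$, which gives
$\theta\le 2c/(j-1)+j\delta\le(2c+3)\sqrt\delta$.
\end{proof}

To pass from one cascade to two, we use Harris's inequality~\cite{harris}: two
increasing functions of independent bits, or two decreasing ones, have
nonnegative covariance.

\begin{lemma}\label{lem:harris}
Let $D\subseteq V$, and let $\F$ and $\F'$ be families of directed paths ending
at $u$ and $u'$ respectively. Let $\mathcal E$ be the event that some path of
$\F$ is live and $D\not\to u$. Define $\mathcal E'$ likewise from $\F'$ and $u'$.
Then $\Pr[\mathcal E\cap\mathcal E']\ge\Pr[\mathcal E]\Pr[\mathcal E']$.
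\end{lemma}

\begin{proof}
Let $Z=\{x:D\to x\}$. A live path to $u$ avoids $Z$ if and only if $u\notin Z$.
So $\mathcal E$ is the event that some path of $\F$ is live and avoids $Z$. For a
fixed set $Z_0$, let $f(Z_0)$ be the probability that some path of $\F$ avoiding
$Z_0$ is live, and define $f'$ likewise.

The event $Z=Z_0$ depends only on edges with tail in $Z_0$, and paths avoiding
$Z_0$ use none of these edges. Thus $\Pr[\mathcal E\mid Z]=f(Z)$ and
$\Pr[\mathcal E'\mid Z]=f'(Z)$, and Harris's inequality gives
$\Pr[\mathcal E\cap\mathcal E'\mid Z]\ge f(Z)f'(Z)$. Both $f(Z)$ and $f'(Z)$ are
decreasing functions of $\omega$. A second application gives
$\Ex[f(Z)f'(Z)]\ge\Ex f(Z)\,\Ex f'(Z)$.
\end{proof}

A \emph{rectangle} for a quadruple of nodes $(s,u,s',u')$ is a set
$\F\times\F'$, where $\F$ consists of directed paths from $s$ to $u$, $\F'$
consists of directed paths from $s'$ to $u'$, and every path of $\F$ touches
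every path of $\F'$.

\begin{lemma}\label{lem:rect}
Suppose that at most $r$ rectangles are specified for each quadruple, where
$r\ge1$. Let $g=g(u,\omega)$ and $g'=g(u',\omega')$ be independent random links.
Then $(g,g')$ lies in a specified rectangle with probability
$O_h(r\sqrt\delta)$.
\end{lemma}

\begin{proof}
Discard the outcomes in which $g$ exists and $S_{u'}\to u$ in $\omega$, and those
in which $g'$ exists and $S_u\to u'$ in $\omega'$. Their probability is at most
$2\delta$.

Now fix $u,u'$, seeds $s\in S_u$ and $s'\in S_{u'}$, and a rectangle
$\F\times\F'$ for $(s,u,s',u')$. Put
\[
D=A\cup\{x\in S_u:x<s\}\cup\{x\in S_{u'}:x<s'\},
\]
and let $\mathcal E,\mathcal E'$ be as in Lemma~\ref{lem:harris}. In an outcome
that was not discarded, $g\in\F$ implies $\omega\in\mathcal E$, and $g'\in\F'$
implies $\omega'\in\mathcal E'$. So, given $u,u'$, this rectangle contributes at
most $\Pr[\mathcal E]\Pr[\mathcal E']\le\Pr[\mathcal E\cap\mathcal E']$.

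In a single cascade that lies in $\mathcal E\cap\mathcal E'$, the leader of $u$
is $s$ and the leader of $u'$ is $s'$. Moreover the two regions touch, since one
contains a path of $\F$ and the other contains a path of $\F'$. Different pairs
of leaders give disjoint events. Summing over $s$, $s'$ and the rectangles, we
get at most $r$ times the probability that the regions of $u$ and $u'$ touch in
a single cascade. Average over $u,u'$ and apply Lemma~\ref{lem:touch}.
\end{proof}

Lemma~\ref{lem:rect} does not bound the probability that two independent links
intersect. It applies only to contacts that are certified by a few rectangles.
We show next that odd crossings are of this kind, and that they suffice.

\subsection{The Sharing Graph Is Not an Expander}\label{sec:top}

The \emph{sharing graph} is the complete bipartite graph between a copy of $S$
and a disjoint copy of $T$. We call its nodes \emph{terminals}. The edge $su$ has
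capacity
\[
w(s,u)=\Pr\nolimits_\omega[\,s(u,\omega)=s\,]\,/\,|T|.
\]
This is the probability that a random link runs from $s$ to $u$, so the total
capacity is at most $1$.

Let $S_0\subseteq S$ with $|S_0|\ge2$, and let $\nu$ be the uniform distribution
on $S_0$. A \emph{routing of $S_0$} assigns to each pair $a,b\in S_0$ a
distribution on $a$--$b$ paths in the sharing graph. It has \emph{congestion at
most $\kappa$} if, for $a,b$ drawn independently from $\nu$, the random path uses
each edge $e$ with probability at most $\kappa w(e)$. We will bound $\kappa$ from
below using two published theorems.

The first is the structure theorem of Robertson and Seymour, in the form given
by Joret and Wood. The bound $h'$ is their Theorem~1.1.

\begin{theorem}[\cite{rs,jw}]\label{thm:rs}
For every $h$ there are integers $q$ and $h'$ such that every graph $\Gu$ with no
$K_h$ minor has a tree decomposition with the following property. Each bag $X$
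carries a frame $H$ with no $K_{h'}$ minor, and contains a set $Y$ of at most $q$
nodes, such that $H-Y=G_0\cup G_1\cup\dots\cup G_\ell$, where $\ell\le q$ and:
\begin{enumerate}
\item $G_0$ is embedded in a closed surface $\Sigma$ of Euler genus at most $q$.
\item There are disjoint closed discs $\Delta_1,\dots,\Delta_\ell$ in $\Sigma$
that meet $G_0$ only in nodes on their boundaries. The graphs $G_1,\dots,G_\ell$
are disjoint, and $G_i$ shares with $G_0$ exactly the nodes on $\Delta_i$.
\item Each node $z$ on $\Delta_i$ belongs to a clique $B_z$ of $G_i$ with at most
$q+1$ nodes. Each node and each edge of $G_i$ lies in some $B_z$. For each node
$v$ of $G_i$, the nodes $z$ with $v\in B_z$ are consecutive around $\Delta_i$.
\end{enumerate}
\end{theorem}

In the language of~\cite{jw}, the graphs $H$ are the summands of a clique-sum.
We have added all edges inside the sets $B_z$, which keeps each summand in the
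same class. The second theorem is a Hanani--Tutte theorem for surfaces. Two
edges are \emph{independent} if they have no common endpoint.

\begin{theorem}[Fulek and Kyn\v{c}l {\cite[Theorem~7]{fk}}]\label{thm:fk}
If $t\ge3$ and $K_{3,t}$ can be drawn on a surface of Euler genus at most $q$ so
that every two independent edges cross an even number of times, then
$q\ge(t-2)/2$.
\end{theorem}

\paragraph{Choosing a bag.}
Every tree decomposition has a bag $X$ such that each component of $\Gu-X$ has
$\nu$-measure at most $1/2$. Fix such a bag of the decomposition in
Theorem~\ref{thm:rs}, together with its frame $H$. For $v\in X$ put
$\partial v=\{v\}$. For $v\notin X$, let $\partial v$ be the neighborhood of the
component of $\Gu-X$ that contains $v$. In both cases $\partial v$ is a clique of
$H$, so $|\partial v|<h'$. If a walk from $a$ to $b$ meets $X$, we call the first
and last nodes of its trace its \emph{ports}. They lie in $\partial a$ and
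$\partial b$ respectively.

\paragraph{Projecting walks to the surface.}
Let $\Gamma$ be the embedded multigraph obtained from $G_0$ by adding the
boundary arcs between consecutive nodes of each disc. If $z$ is a node of $G_0$
on no disc, put $B_z=\{z\}$. For each $v\in X\setminus Y$ choose a node $\pi(v)$
of $G_0$ with $v\in B_{\pi(v)}$, taking $\pi(v)=v$ when $v$ is a node of $G_0$.

For each edge $vv'$ of $H-Y$, fix a walk in $\Gamma$ between $\pi(v)$ and
$\pi(v')$ such that $B_z$ contains $v$ or $v'$ for every node $z$ of the walk. For
an edge of $G_0$, take the edge itself. For an edge of $G_i$, walk along the
boundary of $\Delta_i$. This is possible because $\{z:v\in B_z\}$ and
$\{z:v'\in B_z\}$ are two intersecting intervals.

Call a walk $\alpha$ in $\Gu$ \emph{regular} if it meets $X$ and avoids $Y$. Its
\emph{projection} $\hat\alpha$ is obtained by concatenating the fixed walks along
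its trace, staying in place when a node repeats. The endpoints of $\hat\alpha$ are
the images under $\pi$ of the ports. For every node $z$ of $\hat\alpha$, the
clique $B_z$ contains a node of $\alpha$. This has two consequences for regular
walks $\alpha,\alpha'$ and a node $y\in X\setminus Y$:
\begin{itemize}
\item[(P1)] If $\hat\alpha$ and $\hat\alpha'$ intersect, then $\alpha$ and
$\alpha'$ touch.
\item[(P2)] If $y\in B_z$ and $z$ lies on $\hat\alpha'$, then $y$ touches
$\alpha'$.
\end{itemize}

\paragraph{Crossing parity.}
Let $c,c'$ be curves on $\Sigma$, neither of which contains an endpoint of the
other. Let $c\cdot c'\in\mathbb Z_2$ be their intersection number modulo two,
that is, the parity of the number of crossings after a small generic
perturbation. We use three standard facts.
\begin{itemize}
\item The parity is zero for disjoint curves.
\item It is additive when one curve is split at a point not on the other.
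\item Let $\Sigma'$ be $\Sigma$ with the endpoints of $c'$ removed. If two curves
$c_1,c_2$ in $\Sigma'$ have the same endpoints and $c_1+c_2$ is zero in
$H_1(\Sigma';\mathbb Z_2)$, then $c_1\cdot c'=c_2\cdot c'$.
\end{itemize}
Since $\Sigma'$ has at most two punctures, $H_1(\Sigma';\mathbb Z_2)$ has at most
$2^{q+1}$ elements.

Two regular paths $g,g'$ \emph{clash} if
\begin{itemize}
\item[(i)] a port of one of them touches the other, or
\item[(ii)] condition (i) fails and $\hat g\cdot\hat g'=1$.
\end{itemize}
By (P2), the parity in (ii) is defined.

\begin{lemma}\label{lem:clash}
A random link meets $Y$ with probability $O_h(\delta^{1/4})$. Two independent
random links are regular and clash with probability $O_h(\delta^{1/2})$.
\end{lemma}

\begin{proof}
Fix $y\in Y$. For each quadruple, the pairs of paths that both contain $y$ form
one rectangle. Lemma~\ref{lem:rect} gives $\Pr[y\in g]^2=O_h(\sqrt\delta)$.
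Summing $\Pr[y\in g]$ over $Y$ proves the first claim.

For the second claim, fix $(s,u,s',u')$. By Lemma~\ref{lem:rect}, it suffices to
cover the clashing pairs with these endpoints by $O_h(1)$ rectangles.

For each $y\in\partial s\cup\partial u$, the pairs $(g,g')$ in which $g$ contains
$y$ and $g'$ touches $y$ form a rectangle. Together with the symmetric ones,
these are at most $4h'$ rectangles, and they cover the clashes of type (i).

For type (ii), fix the ports $y_1,y_2$ of $g$ and $y_1',y_2'$ of $g'$. There are
at most $h'^4$ choices. Consider the regular paths from $s$ to $u$ that have ports
$y_1,y_2$ and touch neither $y_1'$ nor $y_2'$. By (P2), their projections are
curves from $\pi(y_1)$ to $\pi(y_2)$ in
$\Sigma\setminus\{\pi(y_1'),\pi(y_2')\}$. Call two such paths equivalent if the
sum of their projections is zero in the first $\mathbb Z_2$-homology group of
this punctured surface. There are at most $2^{q+1}$ classes. Classify the paths
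from $s'$ to $u'$ symmetrically.

The parity $\hat g\cdot\hat g'$ depends only on the two classes. If it equals
$1$, then the projections of any two representatives intersect. By (P1), the
product of the two classes is then a rectangle. So at most $h'^4\,4^{q+1}$
rectangles cover the clashes of type (ii).
\end{proof}

\begin{lemma}\label{lem:congestion}
Every routing of $S_0$ has congestion $\Omega_h(\delta^{-1/4})$.
\end{lemma}

\begin{proof}
Take a routing with congestion at most $\kappa$. We show that if
$\kappa\delta^{1/4}$ is small, then $K_{3,t}$ with $t=2q+3$ has a drawing that
Theorem~\ref{thm:fk} forbids.

\emph{Step 1: random walks.}
Each component of $\Gu-X$, and each single node of $X$, has $\nu$-measure at most
$1/2$. We can therefore group these pieces into two sets $V_1,V_2$, each of
measure at least $1/4$. Every walk from $V_1$ to $V_2$ meets $X$. Let $\nu_1,\nu_2$
be $\nu$ conditioned on $V_1,V_2$.

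Given $a,b\in S_0$, draw an $a$--$b$ path from the routing. Replace each edge
$su$ of this path by an independent sample of $g(u,\omega)$ conditioned on
$s(u,\omega)=s$. Traversed forwards or backwards as needed, these links form a
walk from $a$ to $b$ in $\Gu$. Suppose that $a\sim\nu_1$ and $b\sim\nu_2$ are
independent. The edge $su$ is then used with probability at most
$16\kappa w(s,u)$. Hence, for every directed path $g_0$,
\begin{equation}\label{eq:load}
\Ex[\text{number of links of the walk equal to }g_0]
\le16\kappa\Pr[\text{a random link equals }g_0].
\end{equation}

\emph{Step 2: an outcome without clashes.}
By the bipartite Ramsey theorem, there is $m=m(h)$ such that every coloring of
the edges of $K_{m,m}$ with $h'^2$ colors contains a monochromatic $K_{3,t}$.
Draw $a_1,\dots,a_m\sim\nu_1$ and $b_1,\dots,b_m\sim\nu_2$ independently. Given
these, draw walks $\alpha_{ij}$ from $a_i$ to $b_j$ independently, as in Step~1.
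We regard $\alpha_{ij}$ as the edge $ij$ of $K_{m,m}$. The walks of two
independent edges are independent random variables.

Count the links that meet $Y$. Also count the clashing pairs of links that belong
to the walks of two independent edges. By~\eqref{eq:load} and
Lemma~\ref{lem:clash}, the expected total is at most
\[
m^2\cdot16\kappa\cdot O_h(\delta^{1/4})+m^4\cdot(16\kappa)^2\cdot O_h(\delta^{1/2}).
\]
Suppose that $\kappa\delta^{1/4}$ is below a small enough constant depending on
$h$. Then this expectation is less than $1$, and we fix an outcome in which the
count is zero. In this outcome all the walks $\alpha_{ij}$ are regular.

\emph{Step 3: independent edges cross evenly.}
Let $\alpha,\alpha'$ be the walks of two independent edges. The curve $\hat\alpha$
consists of the projections of those links of $\alpha$ that meet $X$, joined by
\emph{connectors}. A connector is the fixed walk, possibly a single point,
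between a port of one such link and a port of the next. The same description
applies to $\hat\alpha'$.

There is no clash of type (i), so no port of a link of $\alpha$ touches $\alpha'$.
If $z$ is a node of a connector of $\hat\alpha$, or an endpoint of $\hat\alpha$,
then $B_z$ contains such a port. By (P2), the connectors and endpoints of
$\hat\alpha$ are disjoint from $\hat\alpha'$. The same holds with the roles
exchanged. Therefore $\hat\alpha\cdot\hat\alpha'$ is defined, and it equals the
sum of $\hat g\cdot\hat g'$ over the links $g$ of $\alpha$ and $g'$ of $\alpha'$
that meet $X$. There is no clash of type (ii), so every term is zero.

\emph{Step 4: the drawing.}
Number the nodes of each set $\partial a_i$ and $\partial b_j$. Color the edge $ij$
by the numbers of the two ports of $\alpha_{ij}$, and take a monochromatic
$K_{3,t}$. At each vertex of this subgraph, the curves $\hat\alpha_{ij}$ of all
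incident edges end at one point of $\Sigma$. This point represents the vertex.

If a vertex $v$ of $K_{3,t}$ is not an endpoint of an edge $e$, then some edge at
$v$ is independent of $e$. By Step~3, the point of $v$ is not on the curve of $e$.
In particular, distinct vertices have distinct points. Perturb the curves into
general position while keeping their endpoints fixed. Remove each self-crossing
by reconnecting the curve locally so that it remains a single arc. Neither
operation changes the parity of crossings between independent edges. We obtain a
drawing of $K_{3,t}$ on $\Sigma$ in which independent edges cross evenly. Since
$(t-2)/2>q$, this contradicts Theorem~\ref{thm:fk}.
\end{proof}

\subsection{The Decomposition Algorithm}

High congestion yields a sparse cut, by the approximate max-flow min-cut theorem.

\begin{theorem}[\cite{lr,llr}]\label{thm:lr}
Consider a graph on $N$ nodes with nonnegative rational capacities, and the
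uniform distribution $\nu$ on a set $S_0$ of at least two nodes. Let
$\kappa\le\infty$ be the least congestion of a routing of $S_0$. In polynomial
time one can find a node set $L$ with $0<\nu(L)\le1/2$ such that the edges leaving
$L$ have total capacity $O(\nu(L)\log N/\kappa)$.
\end{theorem}

\begin{lemma}\label{lem:cut}
Let $|S|\ge2$ and let $M\ge1$ be an integer. A randomized algorithm, running in
time polynomial in $M$ and the input size, returns a union $A$ of at most $M$ of
the sets $S_u$ and a partition of the terminals into two sides. Each side contains
at least $|S|/4$ seed terminals. In the sharing graph defined by $A$, the expected
capacity between the two sides is $O_h(M^{-1/4}\log n)$.
\end{lemma}

\begin{proof}
Draw $u_1,\dots,u_M$ independently and uniformly from $T$, and let
$A=\bigcup_iS_{u_i}$. Let $u_{M+1}$ be one more such user. For fixed $u$ and
$\omega$, consider the $M+1$ events ``$i$ is the only index with $S_{u_i}\to u$''.
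They are disjoint and equally likely. Taking $i=M+1$ shows that
$\Ex\,\delta(A)\le1/(M+1)$. By Jensen's inequality,
$\Ex\,\delta(A)^{1/4}\le M^{-1/4}$.

Next, estimate the capacities from polynomially many fresh cascades, and shift the
estimates down slightly. By Hoeffding's inequality, we obtain $\tilde w\ge0$ that
satisfies
\[
w(e)-\frac1{Mn^2}\le\tilde w(e)\le w(e)\qquad\text{for all edges }e
\]
with probability at least $1-1/M$.

Start with $L=\emptyset$. While $L$ contains fewer than $|S|/4$ seed terminals,
apply Theorem~\ref{thm:lr} to the capacities $\tilde w$ and the set
$S_0=S\setminus L$, and add the resulting set to $L$. Here $|S_0|>3|S|/4$, so
$|S_0|\ge2$. Each step adds at least one new seed terminal and at most half of
$S_0$. So at the end $L$ contains between $|S|/4$ and $5|S|/8$ seed terminals. The
two sides are $L$ and its complement.

The $\nu$-measures of the added sets, each taken in its own step, sum to at most
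$(5/8)/(3/4)<1$. Every edge leaving $L$ leaves one of the added sets. If the
estimates are accurate, the congestion of a routing under $\tilde w$ is at least
its congestion under $w$. Lemma~\ref{lem:congestion} and Theorem~\ref{thm:lr} then
bound the $\tilde w$-capacity of the cut by $O_h(\delta(A)^{1/4}\log n)$. (If
$\delta(A)=0$, let $\delta$ tend to zero.) Its $w$-capacity is larger by at most
$1/M$. If the estimates are inaccurate, its $w$-capacity is still at most $1$.
Taking expectations proves the lemma.
\end{proof}

Algorithm~\ref{alg:split} applies this cut recursively. The set $Q$ collects the
seeds bought on the way from the initial call to the current one.

\begin{algorithm}[t]
\caption{$\textsc{Split}(T,S,\{S_u\},Q)$, with parameters $d$ and $M$}
\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE users $T$, a pool $S$, sets $S_u\subseteq S$, bought seeds $Q$
(initially empty)
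\ENSURE a list of seed sets
\IF{$|S|\le d$}
\STATE output $Q\cup S$
\ELSIF{$T\ne\emptyset$}
\STATE compute $A$ and the two sides $(T^1,S^1)$, $(T^2,S^2)$ by
Lemma~\ref{lem:cut}
\FOR{$i=1,2$}
\STATE call $\textsc{Split}(T^i,S^i,\{S_u\cap S^i\}_{u\in T^i},Q\cup A)$
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:decomp}
Let the network be $K_h$-minor-free, let $\beta\in(0,1)$, and suppose that
$|S_u|\le d$ for all $u\in T$, where $d\ge1$. For a suitable
$M=O_h(\beta^{-4}\log^8n)$, Algorithm~\ref{alg:split} runs in time polynomial in
$M$ and the input size. It outputs at most $\max\{1,4|S|/d\}$ sets, each of size
$O_h(d\beta^{-4}\log^9n)$. With probability at least $1/2$, at least half of the
users $u\in T$ satisfy
\[
P_u(Q')\ge P_u(S_u)-\beta\qquad\text{for some output set }Q'.
\]
\end{theorem}

\begin{proof}
Each recursive call keeps at most $3/4$ of the pool, so the depth is $O(\log n)$.
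The pools of the leaves are disjoint and there are $O(n)$ calls. Unless the
initial call is a leaf, each leaf has a pool of more than $d/4$ seeds. This bounds
the number of outputs. Each level adds at most $Md$ seeds to $Q$, so an output has
size $O(Md\log n)$.

Consider a call that splits, and a user $u\in T^i$. Let $\ell_u$ be the probability
that $u$ has a leader, defined by this call's $A$ and $S_u$, that lies outside
$S^i$. Suppose that $Q\cup S_u$ reaches $u$ but $Q\cup A\cup(S_u\cap S^i)$ does not.
Then $A\not\to u$ and $S_u\to u$, and the leader lies outside $S^i$. Hence
\[
P_u\bigl(Q\cup A\cup(S_u\cap S^i)\bigr)\ge P_u(Q\cup S_u)-\ell_u .
\]
By the definition of $w$, the sum of $\ell_u$ over the users of the call equals the
number of these users times the capacity of the cut.

Each user follows one branch of the recursion and ends in a leaf that outputs a
set $Q'$. Let $\Lambda_u$ be the sum of her losses $\ell_u$ along this branch. In
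terms of the original set $S_u$, we have $P_u(Q')\ge P_u(S_u)-\Lambda_u$. Calls at
the same depth have disjoint sets of users. Applying Lemma~\ref{lem:cut} to each
call, conditioned on its input, gives
\[
\Ex\sum_{u\in T}\Lambda_u\le|T|\cdot O_h(M^{-1/4}\log^2n)\le\beta|T|/4
\]
for a suitable $M$. By Markov's inequality, the sum is at most $\beta|T|/2$ with
probability at least $1/2$. In that case at least half of the users have
$\Lambda_u\le\beta$.
\end{proof}

\section{Approximation Algorithms}\label{sec:alg}

\subsection{Seed minimization with cumulative activation (SM-CA)}

Let $\varepsilon\in(0,1)$ and $\beta=\varepsilon/7$. Sample $N=O(n/\beta^2)$
cascades. Let $R_{u,i}$ be the set of nodes that reach $u$ in the $i$-th of them,
and let $\hat P_u(S)$ be the fraction of indices $i$ with
$R_{u,i}\cap S\ne\emptyset$. By Hoeffding's inequality and a union bound over
$n2^n$ pairs, with probability at least $1-1/(2n)$ we have
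\begin{equation}\label{eq:est}
|\hat P_u(S)-P_u(S)|\le\beta\qquad\text{for all }u\in V,\ S\subseteq V.
\end{equation}
A set $Q$ \emph{accepts} $u$ if $\hat P_u(Q)\ge\tau_u-6\beta$.
Under~\eqref{eq:est}, this implies $P_u(Q)\ge\tau_u-\varepsilon$.

For a set $U'\subseteq U$ of remaining targets, a remaining requirement
$\eta'\ge1$ and a budget $k\ge1$, let $\mathrm{LP}(U',\eta',k)$ be the following
system in nonnegative variables $x_s,y_u,z_{us}$, where $s\in V$ and $u\in U'$:
\begin{gather*}
\sum_sx_s\le k,\qquad\sum_uy_u\ge\eta',\qquad y_u\le1,\qquad z_{us}\le x_s,
\qquad\sum_sz_{us}\le ky_u,\\
\frac1N\sum_{i=1}^N\min\Bigl\{y_u,\ \sum_{s\in R_{u,i}}z_{us}\Bigr\}
\ge(\tau_u-\beta)\,y_u .
\end{gather*}
With an extra variable for each minimum, this is a linear program of polynomial
size. Suppose that~\eqref{eq:est} holds and that a set $S^*$ of at most $k$ seeds
cumulatively activates at least $\eta'$ nodes of $U'$. Then the program is
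feasible: let $x$ indicate $S^*$, let $y$ indicate these nodes, and put
$z_{us}=x_sy_u$.

A fractional solution may spread small values $y_u$ over many users. Scaling it up
then yields a pool far larger than $k$. The constraint $\sum_sz_{us}\le ky_u$
ensures that each user relies on only a small part of this pool, which is what
Theorem~\ref{thm:decomp} needs. Put $J=\lceil\log_2(2n)\rceil$.

\begin{lemma}\label{lem:round}
Let the network be $K_h$-minor-free, with $h$ fixed. Given a solution of
$\mathrm{LP}(U',\eta',k)$, a randomized procedure, running in time polynomial in
$1/\beta$ and the input size, outputs a list of sets of size
$O_h(k\beta^{-6}\log^{10}n)$. If~\eqref{eq:est} holds, then with probability at
least $1/4$ one of these sets accepts at least $\eta'/(32J)$ nodes of $U'$.
\end{lemma}

\begin{proof}
\emph{Choosing the users.}
The nodes with $y_u\le2^{-J}$ contribute at most $1/2\le\eta'/2$ to $\sum_uy_u$.
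So for some $\mu\in\{2^{-1},\dots,2^{-J}\}$, the set $T=\{u:\mu<y_u\le2\mu\}$
satisfies
\begin{equation}\label{eq:bucket}
\mu|T|\ge\eta'/(4J).
\end{equation}

\emph{Choosing the pool.}
Let $\lambda=\lceil1/\beta\rceil$, $t=\lceil3\lambda\ln(4n)\rceil$ and
$d=2\lambda tk$. Draw independent uniform numbers $\xi_{js}\in[0,1]$ for
$1\le j\le t$ and $s\in V$. For $u\in T$ define
\[
S_{u,j}=\{s:\xi_{js}<\lambda z_{us}/y_u\},\qquad S_u=\bigcup_jS_{u,j},\qquad
S=\bigcup_j\{s:\xi_{js}<\lambda x_s/\mu\}.
\]
Then $S_u\subseteq S$. The sizes $|S_u|$ and $|S|$ are sums of independent
indicators, with means at most $d/2$ and $d/(2\mu)$. By the Chernoff bound, each of
the events $|S_u|>d$ and $|S|>d/\mu$ has probability at most
$e^{-d/6}\le(4n)^{-3}$. If one of them occurs, we output the empty list.

For $a\ge0$ we have $1-e^{-\lambda a}\ge(1-e^{-\lambda})\min\{1,a\}\ge\min\{1,a\}-\beta$.
Thus the last constraint of the program gives
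\[
\Ex\,\hat P_u(S_{u,j})\ge\frac1N\sum_{i=1}^N
\Bigl(1-\exp\Bigl(-\lambda\sum_{s\in R_{u,i}}z_{us}/y_u\Bigr)\Bigr)
\ge\tau_u-2\beta .
\]
A random variable with values in $[0,1]$ is at least its mean minus $\beta$ with
probability at least $\beta$. Therefore $\hat P_u(S_u)\ge\tau_u-3\beta$, except
with probability $(1-\beta)^t\le(4n)^{-3}$. By a union bound and~\eqref{eq:est},
with probability at least $1/2$ all the size bounds hold and
$P_u(S_u)\ge\tau_u-4\beta$ for every $u\in T$.

\emph{Splitting the pool.}
Run Algorithm~\ref{alg:split} with fresh randomness. By
Theorem~\ref{thm:decomp}, it outputs at most $4/\mu$ sets, each of size
$O_h(d\beta^{-4}\log^9n)=O_h(k\beta^{-6}\log^{10}n)$. With conditional probability
at least $1/2$, half of the users of $T$ have $P_u(Q)\ge\tau_u-5\beta$ for some
output $Q$. By~\eqref{eq:est}, that set accepts them. So one output accepts at
least $\mu|T|/8$ users, which is at least $\eta'/(32J)$ by~\eqref{eq:bucket}.
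\end{proof}

Algorithm~\ref{alg:cover} repeats this procedure until the requirement is met.

\begin{algorithm}[t]
\caption{$\textsc{Cover}(k,\eta)$}
\label{alg:cover}
\begin{algorithmic}[1]
\REQUIRE the network, $U$, $\{\tau_u\}$, $\varepsilon$, the sets $R_{u,i}$,
integers $k$ and $\eta$
\ENSURE a seed set, or failure
\STATE $S_{\mathrm{out}}=\emptyset$, $U'=U$, $\eta'=\eta$
\WHILE{$\eta'>0$}
\STATE solve $\mathrm{LP}(U',\eta',k)$; fail if it is infeasible
\STATE run the procedure of Lemma~\ref{lem:round} independently
$\lceil4\ln(2n^2)\rceil$ times
\STATE choose an output $Q$ that accepts at least $\eta'/(32J)$ nodes of $U'$;
fail if there is none
\STATE add $Q$ to $S_{\mathrm{out}}$, remove the nodes accepted by $Q$ from $U'$,
and decrease $\eta'$ by their number
\ENDWHILE
\RETURN $S_{\mathrm{out}}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cover}
Let the network be $K_h$-minor-free and assume~\eqref{eq:est}. Any set returned by
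$\textsc{Cover}(k,\eta)$ has size $O_h(k\varepsilon^{-6}\log^{12}n)$ and satisfies
$\rho_U^\varepsilon\ge\eta$. If some set $S^*$ with $|S^*|\le k$ has
$\rho_U(S^*)\ge\eta$, then the algorithm fails with probability at most $1/(2n)$.
\end{lemma}

\begin{proof}
Each round multiplies the integer $\eta'\le n$ by at most $1-1/(32J)$. So there are
$O(\log^2n)$ rounds, and also at most $n$ rounds. The size bound follows from
Lemma~\ref{lem:round}. At least $\eta$ distinct targets are accepted by subsets of
$S_{\mathrm{out}}$, and $P_u$ is monotone. Hence
$\rho_U^\varepsilon(S_{\mathrm{out}})\ge\eta$.

At the start of a round, exactly $\eta-\eta'$ targets have been removed. So $S^*$
cumulatively activates at least $\eta'$ nodes of $U'$, and the program is feasible.
By Lemma~\ref{lem:round}, the round fails with probability at most
$(3/4)^{4\ln(2n^2)}\le1/(2n^2)$.
\end{proof}

We can now state the main result.

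\begin{theorem}\label{thm:sm}
For every $h$ there is a randomized algorithm with the following guarantee. Given
$\varepsilon\in(0,1)$ and an instance of SM-CA on a $K_h$-minor-free directed
network, it runs in time polynomial in $1/\varepsilon$ and the input size. With
probability at least $1-1/n$, it returns an
$(O_h(\varepsilon^{-6}\log^{12}n),\varepsilon)$-approximation.
\end{theorem}

\begin{proof}
Run $\textsc{Cover}(k,\eta)$ for $k=1,\dots,\eta$ and return the smallest set
found. With probability at least $1-1/n$, condition~\eqref{eq:est} holds and the
run with $k=\OPT$ does not fail. Lemma~\ref{lem:cover} then gives the claim.
\end{proof}

The algorithm computes neither an embedding nor a tree decomposition. It depends
on $h$ only through the sample size $M$.

We remark that the network may also have a dense core. Suppose that we are given a
set $V_0$ such that $\Gu-V_0$ has no $K_h$ minor. Add $V_0$ to every set $A$ in
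Lemma~\ref{lem:cut}, which cannot increase the cross-talk. Links and regions
contain no node of $A$. A seed terminal in $V_0$ has no edge of positive capacity,
so a set $S_0$ containing it has no routing of finite congestion. Therefore
Sections~\ref{sec:cross} and~\ref{sec:top} apply with $\Gu-V_0$ in place of $\Gu$,
and Theorem~\ref{thm:sm} holds with $|V_0|$ additional seeds.

\subsection{Influence maximization with cumulative activation (IM-CA)}

\begin{theorem}\label{thm:im}
For every $h$ there is a randomized algorithm with the following guarantee. Given
$\varepsilon\in(0,1)$ and an instance of IM-CA on a $K_h$-minor-free directed
network, it runs in time polynomial in $1/\varepsilon$ and the input size. With
probability at least $1-1/n$, it returns a set $S$ with
\[
|S|=O_h(k\varepsilon^{-6}\log^{12}n)\qquad\text{and}\qquad
\rho_U^\varepsilon(S)\ge\max_{|S^*|=k}\rho_U(S^*).
\]
\end{theorem}

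\begin{proof}
We may assume that $U\ne\emptyset$, so the optimum is at least $1$. Run
$\textsc{Cover}(k,\eta)$ for $\eta=1,\dots,|U|$ and return the set found for the
largest successful $\eta$. With probability at least $1-1/n$,
condition~\eqref{eq:est} holds and the run with $\eta$ equal to the optimum does
not fail. Apply Lemma~\ref{lem:cover}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

We have shown that on directed networks excluding a fixed minor, both cumulative
activation problems can be solved with polylogarithmically more seeds and any
fixed additive slack in the thresholds. No assumption on the probabilities or on
the length of cascades is needed. Under randomized Almost-ETH, such a guarantee is
impossible for slack below $1/4$ on classes with constructible clique minors.

The result concerns approximability, and the algorithm is not practical as it
stands. The exponent of the logarithm is large, and the constant depends on $h$
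through the structure theorem. We do not know whether a constant factor is
possible for fixed $h$ and $\varepsilon$, or whether IM-CA has a good approximation
on these networks with exactly $k$ seeds. An additive slack says nothing about
thresholds below $\varepsilon$, so it is natural to ask for a multiplicative slack
with a ratio independent of the thresholds. Finally, many social graphs have large
clique minors. By Theorem~\ref{thm:minor}, comparable guarantees for classes where
such minors are constructible must use properties of the probabilities or
thresholds as well as of the graph.

\end{document}
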